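# Complexity of Modal inf-Datalog Queries: Polylogarithmic Space or PTIME-complete. Application to Temporal Logic.

Claude

*Autonomous unpublished manuscript*

**Abstract:** Foustoucos and Guessarian [6] evaluate Monadic inf-Datalog programs in linear space. We ask which individual queries need much less. We treat the *modal* programs, whose rule bodies are trees directed away from the head variable; they express the existential μ-calculus, with any number of alternations. For every fixed modal query on finite databases, exactly one of the following holds, and it is decidable which:

1. the query is PTIME-complete, and some of its answers need witnesses of pathwidth $n^{\Omega(1)}$;
2. all its answers have witnesses of polylogarithmic pathwidth, and it can be evaluated in polylogarithmic space.

For stratified programs, case 2 improves to bounded pathwidth and NL. With one alternation, bounded pathwidth can fail. It follows that model checking any fixed existential or universal μ-calculus formula is PTIME-complete or in polylogarithmic space.

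## 1 Introduction

In most uses of model checking the property is short and the structure is very large. One therefore fixes the formula and measures the cost in the number $n$ of states (*data complexity*). Every CTL\* formula can then be checked in NL, whereas the alternation-free μ-calculus already contains PTIME-complete formulas [10]. This hardness result concerns the worst formulas of the logic. It does not say whether a given property is hard.

Inf-Datalog [8] adds greatest fixed points to Datalog and turns model checking into query evaluation. Foustoucos and Guessarian [6] evaluate each monadic program in polynomial time and linear space, and they draw particular attention to space. We study when that linear bound can be replaced by a polylogarithmic one.

For least fixed points, the classification of individual queries goes back to Ullman and Van Gelder [14] and to Afrati and Papadimitriou [1]. The closest result to ours is due to Lutz and Sabellek [11]: every conjunctive query mediated by an $\mathcal{EL}$ ontology is in AC⁰, NL-complete or PTIME-complete. Their atomic queries correspond to modal programs without greatest fixed points or negation. They show that either the minimal tree witnesses have bounded pathwidth, or the query simulates a conjunction that can be iterated. These arguments use the fact that a derivation is a finite tree. With greatest fixed points, a finite derivation has cycles and may be as tangled as the database.

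We prove a decidable dichotomy for modal programs with arbitrary nesting of least and greatest fixed points. An iterable conjunction, which we call a *gate*, remains the only obstacle. However, gates are now allowed to feed back into their context, and their absence no longer implies bounded pathwidth (Example 17). It does imply polylogarithmic pathwidth, and hence polylogarithmic space.

The upper bound has three steps. We first show that a query without gates tolerates a drastic pruning of all the tree-like parts of a cyclic witness at once (Lemma 12). After pruning, so few long paths survive that $O(\log n)$ nodes meet them all, which lets us halve the size of the cyclic parts (Lemma 15). Finally, a lexicographic measure shows that the resulting recursion has polylogarithmic depth (Theorem 16).

## 2 Definitions

We use the following standard facts [2, 7]: nested fixed points are evaluated by parity games, parity games are positionally determined, and deterministic parity automata can be constructed for all ω-regular languages.

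**Definition 1.** A *database* is a finite set of nodes with unary EDB predicates and binary EDB predicates $Suc_a$. The *label* of a node is the set of unary EDBs true of it. A pair in $Suc_a$ is an *$a$-edge*.

In an *inf-Datalog program*, tagged (overlined) IDBs denote greatest fixed points, the other IDBs denote least fixed points, and an order of evaluation fixes their nesting. The program is *stratified* when each class of mutually recursive IDBs (a *stratum*) is entirely tagged or entirely untagged.

The program is **modal** if its IDBs are unary and, in each rule, the binary atoms form a tree on the variables, directed away from the head variable. Unary EDB atoms may be negated.

We fix a modal program $P$ and an IDB $q_0$. The *query* $(P,q_0)$ asks, given a database $D$ with $n\ge2$ nodes and a node $v$, whether $q_0(v)$ holds. Constants in $O(\cdot)$ depend on $P$.

Each IDB receives a *priority*, which is even exactly for tagged IDBs and increases from inner to outer fixed points. We cut the rule bodies with auxiliary IDBs, each inheriting the priority of the head, so that all rules have one of the forms

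$$q(x)\leftarrow \alpha(x),q_1(x),\dots,q_r(x)\qquad\text{or}\qquad q(x)\leftarrow Suc_a(x,y),\,q'(y).$$

Here $\alpha$ is a conjunction of unary EDB literals. Let $I$ be the number of IDBs.

Truth is decided by a game. At a fact $q(u)$, Prover picks a rule instance with this head whose EDB literals hold, and Refuter picks an IDB atom of its body. A player who cannot move loses. Prover wins an infinite play if the largest priority seen infinitely often is even.

Homomorphisms and simulations preserve labels exactly and respect the names of edges. They transfer Prover's strategies, so they preserve true facts. Given a homomorphism to $D$, we say that a node lies *over* its image. A **witness** of $q(v)$ is a database with a homomorphism to $D$ in which $q$ holds at some node over $v$. Its **width** is its pathwidth plus one, that is, the least possible maximum bag size in a path decomposition of its underlying undirected graph.

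**Definition 2.** A *piece* with a finite set $W$ of *ports* is a database together with a set of nodes called *entries* and some additional edges from nodes to ports. An *$m$-piece* has ports $1,\dots,m$.

The *sum* $A+B$ is the disjoint union, with the ports shared. If $C$ is an $(m+2)$-piece and $A,B$ are $m$-pieces, the $m$-piece $C[A,B]$ is obtained by redirecting the edges to port $m+1$ to all entries of $A$, and the edges to port $m+2$ to all entries of $B$. Its entries are those of $C$.

A *context* $K$ for $m$-pieces is a database with an extra vertex $\square$ without outgoing edges, and with sets of vertices $X_0,\dots,X_m$, which may contain $\square$. To form $K[A]$, redirect the edges of $A$ to port $i$ to all vertices of $X_i$, and then replace $\square$ by the entries of $A$. We say that $K[A]$ is *accepted* if $q_0$ holds somewhere in $X_0$.

Write $A\preceq B$ if $K[B]$ is accepted whenever $K[A]$ is. The associated equivalence is $\approx$, and $[A]$ is the class of $A$.

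Contexts compose, so sum and substitution are monotone for $\preceq$.

**Definition 3.** An **$m$-gate** consists of $m$-pieces $S,T$ and an $(m+2)$-piece $C$ such that

$$[T]<[S],\qquad C[S,S]\approx S,\qquad C[S,T]\preceq T,\qquad C[T,S]\preceq T.$$

A *gate* is an $m$-gate for some $m\ge0$.

**Example 4.** The rule

$$\overline\theta(x)\leftarrow p(x),Suc_0(x,y),Suc_1(x,z),\overline\theta(y),\overline\theta(z)$$

is used in [6] to express $\mathbf AGp$ on binary trees. It has a 0-gate. Take for $S$ a $p$-node with both loops, for $T$ the empty piece, and for $C$ a $p$-node with a 0-edge to the first port and a 1-edge to the second.

**Definition 5.** A *system* is a family $(A_w)_{w\in W}$ of pieces with port set $W$, its *members*, in which some indices are declared initial. It denotes the disjoint union of its members, where an edge to $w$ stands for edges to all entries of $A_w$. It is *accepted* if $q_0$ holds at an entry of an initial member.

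A *cascade* is a piece whose nodes are partitioned into *blocks* arranged in a rooted forest. Each block has a distinguished node, its *source*. The entries are the sources of the roots. Every edge leaving a block goes to a port or to the source of a child block. Edges inside a block are unrestricted.

The *Strahler number* of a block is $\max(s_1,s_2+1)$, where $s_1\ge s_2$ are the two largest Strahler numbers among its children, a missing child counting as 0. The Strahler number of a cascade is the maximum over its blocks.

A *selection* of a cascade is a finite sum of tree selections of its trees, with omissions and repetitions allowed. A *tree selection* of a tree is a copy of its root block, with a selection of the forest of its children below it. An edge to a child is directed to all copies of that child.

A selection maps homomorphically to the original cascade, and a selection of a selection is a selection. In a tree of Strahler number $b$, the blocks of number $b$ form a path from the root, the *spine*. The *side subtrees* hanging from the spine have smaller numbers. By induction, if branches have at most $h$ blocks and blocks have at most $d$ children, where $d,h\geq1$, then

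$$\text{the tree has at most }(dh)^{b-1}\text{ leaves.}\tag{1}$$

## 3 Complexity of modal inf-Datalog

**Theorem 6.** *For every modal query exactly one of the following holds, and it is decidable which.*

1. *The query has a gate. It is PTIME-complete under logspace reductions. For some $\varepsilon>0$ and infinitely many $n$, some true instance with $n$ nodes has no witness of width less than $n^\varepsilon$.*
2. *The query has no gate. For a constant $c$ computable from $P$, every true instance has a witness of width $O(\log^c n)$, and the query can be evaluated in deterministic space $O(\log^c n)$.*

The two bounds on width exclude each other unconditionally. The two complexity bounds exclude each other unless all of PTIME is in polylogarithmic space.

### 3.1 Gates and witnesses

We summarize a piece by the outcomes that Prover can force in it, as is usual in decompositions of parity games (see [3]).

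Given a piece $A$ and an IDB $q$, let Prover pick an entry $u$ and start the game at $q(u)$. If she follows an edge to a port $w$, the play stops with *outcome* $(w,\pi,q')$. Here $\pi$ is the largest priority seen in $A$, and $q'$ is the IDB demanded at $w$. The *type* $\tau(A)$ is the set of pairs $(q,O)$ such that she has a strategy under which every play is won or stops with an outcome in $O$.

We have $\tau(A+B)=\tau(A)\cup\tau(B)$. A simulation that respects entries and ports gives an inclusion of types. Renaming ports, even non-injectively, preserves inclusion of types.

In games on systems and on $K[A]$, we split a move through a port $w$, or through $\square$, in two. Prover first moves to a position $q(w)$, or $q(\square)$, and there she picks the target.

**Lemma 7.** *If $\tau(A)\subseteq\tau(B)$, then $A\preceq B$. The classes of $m$-pieces form a semilattice with join $+$, with the empty piece as least element, and with at most $c_m=2^{I2^{mI^2}}$ elements.*

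*Proof.* Fix a positional winning strategy of Prover in $K[A]$. For each winning position $q(\square)$, let $O_q$ be the set of outcomes that this strategy allows from there. Then $(q,O_q)\in\tau(A)\subseteq\tau(B)$.

In $K[B]$, Prover plays as before outside $B$. On entering $B$ with $q$, she uses a strategy for $(q,O_q)$. She wins any play that enters $B$ and never leaves it. In any other play, replace each passage through $B$ by a passage through $A$ with the same outcome. This gives a play with the same winner that follows her original strategy. Hence $K[B]$ is accepted.

It follows that $A,B\preceq A+B$, and that $A,B\preceq C$ implies $A+B\preceq C+C\preceq C$. The empty piece has empty type, and there are at most $c_m$ types. ∎

**Lemma 8.** *Given a modal query and $m$, it is decidable whether there is an $m$-gate.*

*Proof.* Encode a piece as a transition system, with a marked sink for each port and a new root whose successors are the entries. The condition $(q,O)\in\tau(A)$ is checked by an alternating parity automaton that plays the game and remembers the largest priority seen. So "this encodes a piece of type $\tau$" is expressible in the μ-calculus. Satisfiability in this logic is decidable, and satisfiable formulas have finite models [13]. For any number of ports, we can therefore compute a representative of each type that occurs.

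A context $K$ can be replaced, up to bisimulation, by the disjoint union of $m+1$ copies of it. The $i$-th copy is a piece with entries $X_i\setminus\{\square\}$ and the single port $\square$. By Lemma 7, only the types of these pieces and the set $\{i:\square\in X_i\}$ matter. Thus $\preceq$ is decided by testing finitely many contexts.

Again by Lemma 7, being a gate depends only on the types of $S$, $T$ and $C$. We try all representatives. ∎

The next lemma adapts to parity conditions the connection between bounded pathwidth and NL due to Dalmau [5].

**Lemma 9.** *Suppose that all true instances with $n$ nodes have witnesses of width at most $\omega$, and let $s=\omega^2+\omega\log n$. Given $\omega$, the query can be evaluated on $n$-node databases in nondeterministic space $O(s)$. For fixed labels and fixed $v$, it has monotone circuits of depth $O(s^2)$ as a function of the edges.*

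*Proof.* A *proof graph* is a finite directed graph whose vertices carry rule instances over $D$ with true EDB literals, subject to two conditions:

- for each IDB atom in its body, a vertex has an arc to a vertex with that head;
- on every cycle, the largest priority of a head is even.

All heads in a proof graph are true, since Prover can follow the graph. Conversely, a positional winning strategy on a witness of width $\omega$ gives a proof graph of width at most $I\omega$.

The machine guesses a proof graph along a path decomposition, keeping at most $I\omega$ current vertices. In one step it introduces a vertex, adds an arc between current vertices, or forgets a vertex that has all its required arcs.

For each pair of current vertices it stores the set of maximal priorities of the nonempty walks between them in the graph guessed so far. This table can be updated when an arc is added, because every new walk is composed of that arc and of old walks between current vertices. The machine rejects if a closed walk with odd maximum appears. A bad cycle is thus detected when its last arc is added. The machine accepts when it has introduced a vertex with head $q_0(v)$ and has forgotten all vertices.

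This uses space $O(s)$. Each step tests the presence of at most one edge and never tests the absence of an edge. Repeated squaring of the configuration graph therefore gives the monotone circuits. ∎

Raz and McKenzie [12] proved that, for some $\delta>0$, there are functions of $N$ variables with monotone circuits of polynomial size but no monotone circuits of depth less than $N^\delta$. Here and above, circuits have fan-in two.

**Lemma 10.** *A query with a gate is PTIME-complete. For infinitely many $n$ it needs monotone depth $n^{\Omega(1)}$ and witnesses of width $n^{\Omega(1)}$.*

*Proof.* Membership in PTIME follows by fixed point iteration [6].

Choose $K$ such that $K[S]$ is accepted and $K[T]$ is not. The context $K[C[\square,S]]$ has the same property, and its set $X_0$ does not contain $\square$. We may thus assume that $X_0$ is a single node $v$.

Take a monotone circuit and an assignment of its inputs. By inserting conjunctions $g\wedge g$, arrange that no disjunction feeds another. We build one piece, with a set $J_g$ of possible entries for each vertex $g$ of the circuit.

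- For an input $g$, add copies of $S$ and $T$. Let $J_g$ consist of the entries of $T$, together with those of $S$ if the input is true.
- For $g=g_1\vee g_2$, let $J_g=J_{g_1}\cup J_{g_2}$.
- For $g=g_1\wedge g_2$, add a copy of $C$ whose last two ports are redirected to $J_{g_1}$ and $J_{g_2}$. Let $J_g$ be its entries.

Let $A_g$ be this piece with entries $J_g$. In the last two cases it is bisimilar to $A_{g_1}+A_{g_2}$ and to $C[A_{g_1},A_{g_2}]$ respectively. By induction, $A_g\approx S$ if $g$ is true and $A_g\preceq T$ if $g$ is false. For the output $g$, the fact $q_0(v)$ therefore holds in $K[A_g]$ exactly when the circuit accepts. This is a logspace reduction from the monotone circuit value problem.

The number of nodes is linear in the size of the circuit. Nodes and labels do not depend on the assignment, and each edge is either fixed or present exactly when one input is true. So the depth bound of [12] transfers to the query. The bound on width follows by Lemma 9. ∎

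### 3.2 Pruning a witness

The next lemma plays the role of the analysis of minimal trees in [11]. Here the blocks may contain cycles, and the ports may lead back into the piece.

**Lemma 11.** *If there is no $m$-gate, then every cascade with $m$ ports has an equivalent selection of Strahler number at most $c_m^2$.*

*Proof.* Every selection $B$ of $A$ satisfies $B\preceq A$. For a tree cascade $A$, let $t(A)$ be the join of the classes $[B]<[A]$ of its tree selections. Call $A$ *irreducible* if $t(A)<[A]$.

A tree that is not irreducible is equivalent to a sum of tree selections of smaller classes. By induction on classes, every cascade has an equivalent selection that is a sum of irreducible trees. In particular, $t(A)$ is the class of a sum of irreducible tree selections of $A$. It suffices to treat an irreducible tree $A$.

*Marking the blocks.* By induction on height, we construct a tree selection $B\approx A$ whose blocks $\beta$ are marked by pairs of classes $(s_\beta,t_\beta)$, with $t_\beta<s_\beta$, such that:

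(a) the root is marked $([A],t(A))$, and the subtree at each $\beta$ has class $s_\beta$;

(b) if the subtree at a child $\beta'$ of $\beta$ is replaced by a piece of class at most $t_{\beta'}$, then the subtree at $\beta$ gets a class at most $t_\beta$.

Consider the tree selections of $A$ that are equivalent to $A$ and whose immediate subtrees $A_1,\dots,A_r$ are irreducible. Such selections exist. Choose one for which the multiset $\{[A_1],\dots,[A_r]\}$ is minimal in the multiset order, which is well founded.

Replace one $A_i$ by a sum, of class $t(A_i)$, of irreducible tree selections of $A_i$. Each summand has class less than $[A_i]$, so the multiset decreases. By minimality, the resulting selection of $A$ has class less than $[A]$, hence at most $t(A)$. This gives (b) at the root.

Now apply the induction hypothesis to each $A_i$. This changes no class, so (b) still holds at the root.

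*Bounding the Strahler number.* Suppose that a block has two incomparable descendants with the same mark $(s,t)$ as itself. Let $C$ be its subtree, with the subtrees at these two descendants replaced by two new ports. Let $S$ and $T$ have classes $s$ and $t$. By (a), $C[S,S]\approx S$. Applying (b) along the two paths gives $C[T,S]\preceq T$ and $C[S,T]\preceq T$. This is an $m$-gate, which is excluded.

Hence, in every subtree, the blocks marked like its root lie on one path. The subtrees hanging from that path use fewer marks. By induction, the Strahler number is at most the number of marks, which is at most $c_m^2$. ∎

This bound grows with the number of ports, and our systems will have unboundedly many. We now remove that dependence.

Consider infinite words $(E_0,F_0)(E_1,F_1)\cdots$, where $E_i$ and $F_i$ are sets of triples (IDB, priority, IDB). An *$E$-thread* is a sequence of triples $(r_i,\pi_i,r_{i+1})\in E_i$, for $i\ge0$, and *$F$-threads* are defined likewise. Require that $\limsup\pi_i$ be even on all $E$-threads and odd on all $F$-threads. This condition is ω-regular. Let $\mathcal M$ be a deterministic parity automaton for it, with $|\mathcal M|$ states and priorities on states. From now on,

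$$m=4^I|\mathcal M|,\qquad k=c_m^2 .$$

Both numbers are computable from $P$.

**Lemma 12.** *Suppose that there is no $m$-gate. In any accepted system, any chosen members that are cascades can be replaced simultaneously by selections of Strahler number at most $k$, so that the system remains accepted. Moreover, each of these selections can be taken to have at most $I$ trees, and at most $rI$ children for each block of $r$ nodes.*

*Proof.* For a chosen member $A_w$, consider its selections of Strahler number at most $k$. Pick one of each type that occurs, and let $B_w$ be their sum. Then $B_w$ is such a selection, and its type contains the types of all of them. For the other members let $B_w=A_w$.

Suppose that $(B_w)$ is not accepted. Then, for some initial index $w_0$, Prover wins $q_0(w_0)$ in $(A_w)$ and Refuter wins it in $(B_w)$. We shall reproduce this situation with at most $m$ ports.

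Fix a positional strategy for Prover in the first system and one for Refuter in the second, each winning on the player's whole winning region. Let $U_w$ be the set of $q$ such that Prover wins $q(w)$ in the first system. Let $V_w$ be the set of $q$ such that Refuter wins $q(w)$ in the second.

Let $E_{ww'}$ consist of the triples $(q,\pi,q')$ such that $q\in U_w$ and some play from $q(w)$ following Prover's strategy leaves $A_w$ with outcome $(w',\pi,q')$. For such a triple, $q'\in U_{w'}$. Define $F_{ww'}$ in the same way from $V_w$, $B_w$ and Refuter's strategy. For every sequence $w_0w_1\cdots$, the automaton $\mathcal M$ accepts the word $(E_{w_iw_{i+1}},F_{w_iw_{i+1}})_{i\ge0}$, because its threads come from plays that follow winning strategies.

*Choosing representatives.* For a state $z$ of $\mathcal M$, write $(w,z)\cdot w'=(w',z')$, where $z'$ is the successor of $z$ on the letter $(E_{ww'},F_{ww'})$. The *colour* of $(w,z)$ is $(U_w,V_w,z)$. There are at most $m$ colours.

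Consider the following parity game on colours. The first player picks a pair $(w,z)$ of the current colour. The second picks $w'$, and the game moves to the colour of $(w,z)\cdot w'$. The first player wins if the sequence of states satisfies the parity condition of $\mathcal M$.

Let $\gamma_0$ be the colour of $(w_0,z_0)$, where $z_0$ is the initial state. The first player wins from $\gamma_0$: she starts with $(w_0,z_0)$ and always picks the pair just produced. So she has a positional winning strategy, which picks one pair $(w_\gamma,z_\gamma)$ for each colour $\gamma$.

*Two small systems.* Obtain $A'_\gamma$ and $B'_\gamma$ from $A_{w_\gamma}$ and $B_{w_\gamma}$ by renaming each port $w'$ as the colour of $(w_\gamma,z_\gamma)\cdot w'$. Declare $\gamma_0$ initial.

In $(A'_\gamma)$, let Prover follow her old strategy inside each member. Whenever the play enters $A'_\gamma$, its IDB belongs to $U_{w_\gamma}$, since colours record these sets. So she wins every play that crosses finitely many ports.

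Consider a play that crosses infinitely many ports, and let $w'_i$ be the old name of the port through which it leaves its $i$-th member $A'_{\gamma_i}$. These names define a play of the colour game that follows the positional strategy. Hence $\mathcal M$ accepts the word $(E_{w_{\gamma_i}w'_i},F_{w_{\gamma_i}w'_i})_{i\ge0}$. The play gives an $E$-thread of this word, so Prover wins it.

Thus $(A'_\gamma)$ is accepted. The same argument with Refuter and $F$-threads shows that $(B'_\gamma)$ is not.

However, $A'_\gamma\preceq B'_\gamma$ for every $\gamma$. Indeed, for a chosen member, Lemma 11 gives a selection equivalent to $A'_\gamma$ of Strahler number at most $k$. It is a renamed selection of $A_{w_\gamma}$, so its type is contained in $\tau(B'_\gamma)$. The other members of a system form a context. We may therefore replace the $A'_\gamma$ by the $B'_\gamma$ one at a time and preserve acceptance, a contradiction.

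Finally, fix a positional winning strategy in $(B_w)$. It uses at most $I$ entries of each member and at most $I$ edges leaving each node. Delete from the selections the trees and child subtrees that it never enters. ∎

### 3.3 Stratified programs

**Theorem 13.** *If a stratified modal query has no $m$-gate, then every true instance has a witness of width at most $4k$, and the query is in NL.*

*Proof.* Call a database *thin* if each of its strongly connected components is a single node or a simple cycle. We first find a thin witness, and then prune it.

Let $h=n2^Ik+1$. For each node $u$ of $D$, let $A_u$ be the first $h$ levels of the unfolding of $D$ from $u$. Its blocks are single nodes, and the edges from its last level go to ports named after their targets in $D$. With $v$ initial, the system $(A_u)$ is accepted. Apply Lemma 12, and let $H$ be the resulting database.

The *profile* of a node of $H$ consists of its image in $D$, the set of IDBs true at it, and its Strahler number. Let $\Pi_j$ be the set of profiles occurring in the first $j$ levels. There are fewer than $h$ profiles, so $\Pi_j=\Pi_{j+1}$ for some $j<h$. Choose in the first $j$ levels a representative of each profile in $\Pi_j$.

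Define a database $G$ over $D$ whose nodes are those of $H$ together with the elements of $\Pi_j$:

- keep the edges of $H$ from parents to children;
- redirect each edge of $H$ that passes through a port to the profile of its target;
- for each edge from a representative to a child, add an edge between their profiles.

The part coming from $H$ is acyclic and cannot be re-entered. Among profiles, Strahler numbers never increase along edges, and each profile has at most one successor with the same number. So $G$ is thin. Each node of $G$ carries a set of IDBs inherited from $H$. Each carried fact is the head of a rule instance in $G$ whose IDB atoms are carried.

Call a fact of $D$ *good* if it has a thin witness. Let $L$ be a disjoint union of thin witnesses of all good facts. For any thin $X$ over $D$, form $X^+$ by adding $L$ and all edges from $X$ to $L$ that lie over edges of $D$. Then $X^+$ is thin. A node of $X$ over $u$ simulates every node of $L$ over $u$, so it satisfies all good facts at $u$. Taking for $X$ a single node shows that the good facts are closed under the rules of $P$.

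We show by induction on strata that every fact true in $H$ has a good image. For an untagged stratum, this follows from closure under the rules. For a tagged stratum, the carried facts of lower strata hold in $G^+$ by induction. The carried facts of the stratum itself then form a post-fixed point, so they hold in $G^+$ too. In particular, $q_0(v)$ is good.

Unfold a thin witness into a tree cascade whose blocks are its strongly connected components, with a separate child for each edge leaving a block. Lemma 12 gives an accepted selection of Strahler number at most $k$. Each of its child blocks is attached to only one node of its parent.

Such a tree of Strahler number $b$ has width at most $4b$. To see this, follow the spine and go once around each block. Keep in the bag the source of the block, the source of the next block of the spine, and two consecutive nodes of the cycle. On visiting a node, insert the decompositions of the side subtrees attached to it, adding these four nodes to their bags. Lemma 9 now gives membership in NL. ∎

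A μ-calculus formula is *existential* if it is built from literals and variables with $\wedge$, $\vee$, $\langle a\rangle$, $\mu$ and $\nu$. It is *universal* if it uses $[a]$ instead of $\langle a\rangle$.

**Corollary 14.** *On finite transition systems, model checking a fixed alternation-free existential or universal formula is in NL or PTIME-complete.*

*Proof.* An existential formula becomes a modal program with one IDB for each subformula, and this program is stratified if the formula is alternation-free (compare [8]). Apply Lemma 10 and Theorem 13. Universal formulas are the negations of existential ones, and NL and PTIME are closed under complement. ∎

For programs without tagged IDBs or negation, the dichotomy between NL and PTIME is the one proved in [11].

### 3.4 Programs with alternations

A system is *over $D$* if each node and each index is assigned a node of $D$ so that labels and edges are preserved, the entries of $A_w$ have the same image as $w$, and the initial indices have image $v$. An accepted system over $D$ denotes a witness of $q_0(v)$.

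The constructions below only copy nodes and edges, delete them, redirect edges to targets with the same image, or identify nodes with the same image. So they keep systems over $D$.

**Lemma 15.** *Suppose that there is no $m$-gate. In an accepted system over $D$, let $R$ be a member with $N\ge2$ nodes and a single entry $e$. There are a set $Y\ni e$ of $O(\log N)$ nodes of $R$ and cascades $(Z_y)_{y\in Y}$, with blocks of at most $N/2$ nodes, such that the system remains accepted when $Z_e$ replaces $R$ and the other $Z_y$ are added as new members. The $Z_y$ use only the ports used by $R$ and the indices of the $Z_y$.*

*Proof.* Let $h=\lfloor N/2\rfloor$, so that $h\ge N/3$. For each node $u$ of $R$ we define a tree cascade $A_u$ that records the distinct nodes visited by a path from $u$.

Its blocks are indexed by the sequences $\sigma=(u_1,\dots,u_j)$ of distinct nodes with $u_1=u$ and $j\le h$. Block $\sigma$ is a copy of the part of $R$ induced by $\{u_1,\dots,u_j\}$, including its edges to ports. Its source is $u_j$. An edge of $R$ from this set to a node $u'$ outside it goes

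- to the source of the child $(u_1,\dots,u_j,u')$ if $j<h$;
- to the index of $A_{u'}$ if $j=h$. In this case the block is called *full*.

Replace $R$ by $A_e$ and add the other $A_u$ as members. The new system is bisimilar to the old one. By Lemma 12, replace all the $A_u$ by selections $B_u$. By (1), these have at most $(N^2I)^k$ full blocks in total.

Each full block contains copies of at least a third of the nodes of $R$. In any family of full blocks, some node therefore occurs in at least a third of them. Choosing nodes greedily gives a set $Y$ of size $O(\log N)$ that meets every full block. Add $e$ to $Y$, and call a block *marked* if its source is a copy of a node of $Y$.

Let $\Gamma$ be the directed graph on the blocks of all the $B_u$ with the following arcs. There is an arc from each block to each of its children. There is also an arc from a full block to each root of $B_{u'}$, whenever it has an edge of the second kind above to that index.

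Every cycle of $\Gamma$ contains a branch from a root to a full block $(u_1,\dots,u_h)$. The sources along this branch are copies of $u_1,\dots,u_h$. Hence every cycle contains a marked block.

The cascade $Z_y$ has one tree for each marked block whose source is a copy of $y$. This tree is the unfolding of $\Gamma$ from that block, except that an edge entering a marked block with source $y'$ is sent to the index of $Z_{y'}$. Edges to the ports used by $R$ are kept. The tree is finite because every cycle of $\Gamma$ contains a marked block.

Relate each node of the $B_u$ to all its copies in the $Z_y$, and each node of another member to itself. Every marked block, in particular every root of $B_e$, has a copy that is a root of the appropriate $Z_y$. So this relation is a simulation, and the new system is accepted. ∎

If we simply applied this lemma recursively, the Strahler number could be multiplied by a constant at each of $\log n$ levels, and the bound would be polynomial. To avoid this, whenever we split a block we prune again the subtrees that hang from it, together with the new blocks.

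**Theorem 16.** *If a modal query has no $m$-gate, then every true instance has a witness of width $O(\log^{k+1}n)$, and the query can be evaluated in deterministic space $O(\log^{4k+4}n)$.*

*Proof.* The *level* of a block of $N$ nodes is $1+\lfloor\log_2N\rfloor$. Let $\ell=1+\lfloor\log_2n\rfloor$. We consider tree cascades $A$ of Strahler number at most $k$ whose blocks have at most $n$ nodes.

For $1\le j\le k$, let $\lambda_j(A)$ be the largest level of a block of Strahler number at least $j$, or 0 if there is none. The *rank* of $A$ is

$$\rho(A)=\sum_{j=1}^k\lambda_j(A)\,(\ell+1)^{k-j}.$$

Thus $1\le\rho(A)<(\ell+1)^k$, and ranks are ordered as the vectors $(\lambda_1,\dots,\lambda_k)$ are ordered lexicographically. In the width of a piece we ignore the edges to ports. Choose a constant $c_0\ge3$ such that $|Y|+2\le c_0\ell$ in Lemma 15 whenever $N\le n$.

**Claim.** If such an $A$ is a member of an accepted system over $D$, it can be replaced by a piece with one entry and width at most $c_0\ell\rho(A)$, using only ports used by $A$, so that the system remains accepted and over $D$.

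We argue by induction on the rank. Put $\omega=c_0\ell(\rho(A)-1)$. Let $b$ be the Strahler number of $A$, and let $\beta_1,\dots,\beta_r$ be its spine.

Cut $A$ into members $A_1,\dots,A_r$, where $A_i$ consists of $\beta_i$ and its side subtrees. The edges from $\beta_i$ to $\beta_{i+1}$ become edges to the index of $A_{i+1}$. It suffices to replace each $A_i$ in turn by a piece with one entry and width at most $\omega+c_0\ell-2$, using only ports used by $A_i$. Indeed, we can then concatenate the decompositions, adding the entries of the $i$-th and $(i+1)$-th pieces to all bags of the $i$-th.

*Case 1: $\beta_i$ is a single node.* Each side subtree $F$ satisfies $\lambda_j(F)\le\lambda_j(A)$ for all $j$, and $\lambda_b(F)=0<\lambda_b(A)$. Make the side subtrees separate members and apply the induction hypothesis to each. Concatenate their decompositions and add $\beta_i$ to every bag. The width is at most $\omega+1$.

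*Case 2: $\beta_i$ has at least two nodes.* We proceed in four steps, each of which preserves acceptance.

1. Make $\beta_i$ and its side subtrees separate members. Apply Lemma 15 to $\beta_i$, obtaining cascades $Z_y$ for $y\in Y$.
2. Whenever a block of some $Z_y$ has edges to a side subtree $F$, give it a private copy of $F$ as a child. Discard the original side subtrees. Copies of their blocks will be called *old*, and the other blocks *new*.
3. Apply Lemma 12 to these enlarged cascades. We keep the names $Z_y$.
4. Go through the old blocks from the leaves upwards. If one has a larger Strahler number than its original in $A$, replace its subtree by a copy of the original subtree.

In step 4, the removed subtree is a selection of the one that replaces it, so acceptance is indeed preserved. This step does not increase the Strahler number of any ancestor. At the end, all Strahler numbers are at most $k$, and no old block has a larger Strahler number than its original.

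Let $B$ be a tree of some $Z_y$. Its new blocks have at most half as many nodes as $\beta_i$, so their levels are less than $\lambda_b(A)$. Its old blocks have Strahler numbers less than $b$. Hence

$$\lambda_b(B)<\lambda_b(A).$$

Now let $j<b$, and take a block of $B$ of Strahler number at least $j$. If it is new, its level is less than $\lambda_b(A)\le\lambda_j(A)$. If it is old, its original has Strahler number at least $j$, so its level is at most $\lambda_j(A)$. Therefore $\lambda_j(B)\le\lambda_j(A)$ for all $j<b$, and $\rho(B)<\rho(A)$.

Make each such tree a separate member, duplicating the edges to the index of $Z_y$ accordingly. Apply the induction hypothesis to these members one after the other. Then, for each $y$, identify the entries of all the pieces that come from $Z_y$ into one node. If there is no such piece, use a node with the same image as $y$ and no outgoing edges. This identification is a homomorphism, so it preserves acceptance.

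These pieces now form a single piece, whose entry is the node obtained from $Z_e$. All edges between them end in the $|Y|$ identified nodes. Concatenate their decompositions and add these nodes to every bag. The width is at most $\omega+|Y|$, which proves the claim.

Apply the claim to the system whose only member is $D$, viewed as one block with source $v$. We obtain a witness of width at most $c_0\ell(\ell+1)^k$. Lemma 9 gives nondeterministic space $O(\log^{2k+2}n)$, and Savitch's theorem gives the deterministic bound. ∎

*Proof of Theorem 6.* Compute $m$, and decide by Lemma 8 whether there is an $m$-gate. If there is one, Lemma 10 gives case 1. Otherwise Theorem 16 gives the bounds of case 2. By the lower bound on width in Lemma 10, there is then no gate with any number of ports. ∎

Theorem 13 does need stratification: with one alternation, a query without gates may require unbounded width.

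**Example 17.** Consider the following program, in which $\theta$ is the inner fixed point:

$$\begin{aligned}
\overline\varphi(x)&\leftarrow\theta(x)\\
\theta(x)&\leftarrow p(x)\\
\theta(x)&\leftarrow Suc_0(x,y),\theta(y)\\
\theta(x)&\leftarrow Suc_0(x,y),Suc_1(x,z),\overline\varphi(y),\theta(z).
\end{aligned}$$

It expresses $\nu\varphi.\mu\theta.\big(p\vee\langle0\rangle\theta\vee(\langle0\rangle\varphi\wedge\langle1\rangle\theta)\big)$. The answer is the largest set $Z$ from each node of which some path reaches a $p$-node, using 1-edges only at nodes that have a 0-successor in $Z$. Such paths stay in $Z$. Every node of $Z$ that is not a $p$-node has a 0-successor in $Z$.

*The query has no gate.* Let $E_0$ be the set of 0-edges. Let $U_i(x)$ be the set of nodes with a 0-successor that reaches $x$ along $E_i$. Obtain $E_{i+1}$ by adding all edges leaving $y$ whenever, for some $x$, the database has a path from $x$ to $y$ inside $U_i(x)$. Let $Z'$ be the set of nodes that reach a $p$-node along $E_\ell$, with $\ell$ as above. We show that $Z'=Z$.

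If a 1-edge leaving $y$ belongs to $E_i$, then some 0-successor of $y$ reaches $y$ along $E_i$. So $Z'$ has the property that defines $Z$, and $Z'\subseteq Z$.

Call a nonempty set $B$ *closed* if it induces a strongly connected subgraph and each of its nodes has a 0-successor in $B$. We show by induction that if $B$ is closed and $|B|<2^i$, then all edges leaving nodes of $B$ are in $E_i$. This is vacuous for $i=0$.

Let $|B|<2^{i+1}$. The terminal strongly connected components of $E_i$ restricted to $B$ are closed. If there were two, one would have fewer than $2^i$ nodes. By induction its edges to the rest of $B$ would be in $E_i$, so it would not be terminal. There is thus only one, and $B\subseteq U_i(x)$ for any $x$ in it. This completes the induction.

Suppose now that $Z\ne Z'$. Every node of $Z\setminus Z'$ has a 0-successor in $Z\setminus Z'$. A terminal component $B$ of $E_\ell$ restricted to this set is therefore closed, and all edges leaving its nodes are in $E_\ell$. None of them can lead to $Z\setminus B$. But some path in $Z$ leads from $B$ to a $p$-node, a contradiction.

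The query is thus computed by $O(\log n)$ rounds of transitive closure, in monotone depth $O(\log^3n)$. By Lemma 10 it has no gate.

*The query needs width $\Omega(\log n)$.* Take as nodes the words $\sigma$ of length at most $h$ over $\{a,b,c\}$, and one more node $f$, the only $p$-node.

- The 0-edges are $\sigma\to\sigma a$ for $|\sigma|<h$, and a loop at each word of length $h$.
- The 1-edges are $\sigma a\to\sigma b\to\sigma c\to\sigma$ for $|\sigma|<h$, and an edge from the empty word to $f$.

Every node satisfies $\overline\varphi$. Take a witness for the empty word and keep only its nodes that satisfy $\overline\varphi$. Let $H_\sigma$ be its part over the words with prefix $\sigma$. We show by downward induction that each connected component of $H_\sigma$ has width at least $h-|\sigma|+1$. This is clear for $|\sigma|=h$.

Inside a component of $H_\sigma$, contract each component of $H_{\sigma a}$, $H_{\sigma b}$ and $H_{\sigma c}$ to a vertex. Every node has a path to a node over $f$, and every node over $\sigma$ has a 0-successor. So every vertex has an edge to a vertex of the next kind in the cyclic order $\sigma,\sigma a,\sigma b,\sigma c$. Hence there is a simple cycle through at least three contracted vertices.

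We have found three disjoint connected subgraphs of width at least $j=h-|\sigma|$, any two of which are joined by a path avoiding the third. In a decomposition of width $j$, each of them would fill a bag entirely. The middle one of these bags would separate the other two subgraphs, which is impossible. This completes the induction, and the witness has width at least $h+1$.

**Corollary 18.** *Each of the following problems is PTIME-complete or solvable in polylogarithmic space, and an alternative that holds can be computed from the formula or automaton.*

1. *Model checking a fixed existential or universal μ-calculus formula, of any alternation depth, on finite transition systems.*
2. *For a fixed regular language $\mathcal L$ of labelled infinite binary trees, deciding whether some tree of $\mathcal L$ maps homomorphically into a given finite database, with its root sent to a given node.*

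*Proof.* For 1, use the translation in Corollary 14 and apply Theorem 6. For 2, take a nondeterministic parity tree automaton for $\mathcal L$. Turn each transition $(q,\alpha,q',q'')$ into the modal rule

$$q(x)\leftarrow\alpha(x),Suc_0(x,y),Suc_1(x,z),q'(y),q''(z),$$

keeping the priorities. A winning strategy of Prover is the same thing as a tree with an accepting run and a homomorphism into the database. ∎

## 4 Conclusion

For modal queries, the linear space bound of [6] can be lowered to a polylogarithmic one unless the query is PTIME-complete, whatever the number of alternations. Recent preprints bound polynomially the number of operator applications needed for nested fixed points [9] and report polynomial-time algorithms for parity games (see [4]). They concern the cost of evaluation when the number of alternations grows. They do not classify individual properties, and we do not use them.

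Our result has three limits. The exponent $k$ is computable but very large. We do not show that queries without gates are in NC; conversely, Example 17 excludes bounded width but not membership in NL by other means. Finally, we do not cover monadic programs that follow edges backwards or have other non-modal rule bodies, nor formulas that mix $\langle a\rangle$ and $[a]$.

## 5 References

[1] F. Afrati, C. H. Papadimitriou, *The parallel complexity of simple logic programs*, J. ACM 40, 1993, 891–916.

[2] A. Arnold, D. Niwiński, *Rudiments of μ-calculus*, North-Holland, 2001.

[3] M. Bojańczyk, C. Dittmann, S. Kreutzer, *Decomposition theorems and model-checking for the modal μ-calculus*, arXiv:1405.2234, 2014.

[4] C. Comin, *Explicit strongly polynomial bounds for mean-payoff and parity games*, arXiv:2612.09645, 2026.

[5] V. Dalmau, *Linear Datalog and bounded path duality of relational structures*, Logical Methods in Computer Science 1(1), 2005.

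[6] E. Foustoucos, I. Guessarian, *Complexity of Monadic inf-datalog. Application to temporal logic*, arXiv:cs/0603122, 2006.

[7] E. Grädel, W. Thomas, T. Wilke (eds.), *Automata, Logics, and Infinite Games*, LNCS 2500, Springer, 2002.

[8] I. Guessarian, E. Foustoucos, T. Andronikos, F. Afrati, *On temporal logic versus Datalog*, Theoretical Computer Science 303, 2003, 103–133.

[9] S. Jha, P. Chalasani, *Polynomially many queries suffice for black-box nested fixpoint evaluation*, arXiv:2612.42286, 2026.

[10] O. Kupferman, M. Y. Vardi, P. Wolper, *An automata-theoretic approach to branching-time model checking*, J. ACM 47, 2000, 312–360.

[11] C. Lutz, L. Sabellek, *A complete classification of the complexity and rewritability of ontology-mediated queries based on the description logic EL*, arXiv:1904.12533, 2019.

[12] R. Raz, P. McKenzie, *Separation of the monotone NC hierarchy*, Combinatorica 19, 1999, 403–435.

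[13] R. S. Streett, E. A. Emerson, *An automata theoretic decision procedure for the propositional mu-calculus*, Information and Computation 81, 1989, 249–264.

[14] J. D. Ullman, A. Van Gelder, *Parallel complexity of logical query programs*, Algorithmica 3, 1988, 5–42.
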